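# Long-range boundary effects in optimal coverage by a Boolean model

Claude

*Autonomous unpublished manuscript*

The paper asks whether the intensity measure that maximises the expected volume covered by a Boolean model becomes uniform inside a large cube. For discs of a fixed radius in the plane and sufficiently high mean coverage it does not. Every optimal measure then carries a wave with a period of about 1.64 radii, whose amplitude stays bounded below up to a depth proportional to the side of the square. For a fixed radius, any dimension $d\ge2$ and any mean coverage, the optimal intensity does not stay bounded away from zero outside any boundary layer of fixed width. For exponentially distributed radii, in contrast, it approaches a constant faster than any power of the distance from the boundary.

*Keywords:* Boolean model, Poisson process, optimisation on measures, fractional covering, Bessel zeros, boundary layer

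## 1. Introduction

Sensors, transmitters or inclusions in a material can often be placed only at random, and their intensity measure is then the object to be designed. Molchanov and Zuyev (2002, Sections 3.4 and 7.4) use steepest descent to find the intensity of given total mass for which a Boolean model of discs covers the largest expected part of a square. Their solutions have several peaks, both for a fixed radius and, more visibly, for exponentially distributed radii.

Their square is only five radii wide, so it is natural to ask whether the peaks are an edge effect. In a large window the uniform measure is asymptotically optimal in value, and the problem is convex. One therefore expects a flat profile with a thin boundary layer.

This expectation is correct for exponential radii (Theorem 6.1) and wrong for a fixed radius. In the plane, at high mean coverage, each side of the square imprints stripes on every optimal measure, and they occupy a positive fraction of the square however large it is (Theorem 4.1). A weaker form of non-uniformity holds for all mean coverages and all $d\ge2$ (Theorem 5.1).

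Optimality conditions and high-intensity limits for Poisson functionals were developed by Molchanov and Zuyev (2000, 2016). These limits concern the macroscopic density rather than the scale of a grain. Related designs were computed by Molchanov, Chiu and Zuyev (2000) and Yu, Henderson and Pasupathy (2025). We know of no earlier theorem on the shape of the optimal coverage measure in a large window for $d\ge2$. For a quadratic energy with exponential kernel on a three-dimensional ball, Dajani (2026) finds a regime in which the minimiser lives on a solid core and the boundary sphere.

It is classical that a wave whose frequency is a Bessel zero integrates to zero over every unit ball (see Zalcman 1980). Such waves cost nothing in the interior, and our task is to show that the boundary forces them. For this we use the duality between fractional coverings and packings (see Artstein-Avidan and Slomka 2015). Layering of a liquid near an interface is a physical analogue, although there the oscillations are exponentially damped (Evans *et al.* 1993).

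Section 2 sets up the problem, and Section 3 reduces the case of a fixed radius to a half-line. Sections 4–6 contain the three theorems. Section 7 returns to the numerical examples.

## 2. Optimal coverage of a window

Let $X\subset\mathbb R^d$ be compact with volume $|X|>0$. The germs form a Poisson process on $X$. The grains are independent balls with radius distributed as $\varrho$, where $0<\mathbf E\varrho^d<\infty$. Let $k$ be the probability density on $\mathbb R^d$ proportional to $\mathbf P\{\varrho\ge|x|\}$, and let $\mu$ denote the intensity measure multiplied by the mean volume of a grain. A point $x$ is left uncovered with probability $e^{-u(x)}$, where $u=k*\mu$. The problem is

$$f(\mu)=\int_Xe^{-u(x)}\,dx\to\inf,\qquad \mu(X)=\alpha|X|.\tag{2.1}$$

We call $\alpha>0$ the *mean coverage*. Optimal measures exist by weak compactness, and our results apply to each of them.

The gradient of $f$ is the continuous function $-k*(e^{-u}\mathbf 1_X)$. At an optimal $\mu$ it equals its minimum over $X$ almost everywhere with respect to $\mu$ (Molchanov and Zuyev 2002, Example 2.1). Write this minimum as $-e^{-\beta}$ and call $\beta\ge0$ the *level* of $\mu$. With $g=1-e^{\beta-u}\mathbf 1_X$ and $p=k*g$, the condition becomes

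$$p\ge0\ \text{ on }X,\qquad p=0\ \text{ on }\operatorname{supp}\mu.\tag{2.2}$$

Below, $\lambda$ is the Lebesgue measure, $\hat q(\zeta)=\int q(x)e^{-i\zeta\cdot x}dx$, and $[\nu]=\sup_x|\nu|(B_1(x))$ for a signed measure $\nu$.

**Lemma 2.1.** *For an optimal measure, $[\mu]$ and $\sup u$ are bounded in terms of $k$ and an upper bound for $\beta$. If $X=[0,R]^d$ and $\alpha$ is fixed, then $\beta\to\alpha$ as $R\to\infty$.*

**Proof:** Write $k(r)$ for the value of $k$ at distance $r$ from the origin. For $x\in\operatorname{supp}\mu$ and $M=\mu(B_\delta(x))$ we have $u(y)\ge Mk(|y-x|+\delta)$. By (2.2),

$$e^{-\beta}\le\int k(y)\mathbf 1\{k(|y|+\delta)<\delta\}\,dy+e^{-\delta M}.$$

For small $\delta$ the integral is below $e^{-\beta}/2$. This bounds $M$ and hence $[\mu]$. It also bounds $u$, because $k$ is bounded, integrable and radially non-increasing.

Let $F_R(\alpha)$ be the minimum in (2.1) divided by $R^d$. Jensen's inequality and comparison with the uniform measure give $F_R(\alpha)\to e^{-\alpha}$. Convexity of $f$ and (2.2) give $F_R(\alpha')\ge F_R(\alpha)-e^{-\beta}(\alpha'-\alpha)$ for all $\alpha'>0$. Every limit point of $-e^{-\beta}$ is thus a subgradient of $\alpha'\mapsto e^{-\alpha'}$ at $\alpha$. □

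## 3. Reduction to a half-line

In Sections 3–5 the radius equals one, $d\ge2$ and $X=[0,R]^d$. The one-dimensional marginal of $k$ is the density $h(x)$ proportional to $(1-x^2)_+^{(d-1)/2}$. For measures on $\mathbb R$ with $[\nu]$ bounded, the functions $h*\nu$ are equicontinuous, and they converge locally uniformly when the measures converge vaguely.

### 3.1. *The half-line problem*

Let $\Phi(v)=e^{-v}-1+v$, and let $\mathbf 1_+$ be the indicator of $[0,\infty)$. For a locally finite measure $m$ on $[0,\infty)$ put

$$E_\beta(m)=\int_{-\infty}^0v\,dx+\int_0^\infty\Phi(v)\,dx,\qquad v=h*m-\beta\mathbf 1_+.$$

Since $\Phi(v)\ge|v|-1$,

$$[m]\le C\,(E_\beta(m)+\beta+1).\tag{3.1}$$

The value $E_\beta(\beta\mathbf 1_+\lambda)$ is finite and locally bounded in $\beta$. By (3.1) and Fatou's lemma, $E_\beta$ has a minimiser. Fix one, $m_\beta$, denote its function $v$ by $v_\beta$, and set $g_\beta=1-e^{-v_\beta}\mathbf 1_+$ and $p_\beta=h*g_\beta$. Adding an atom to $m_\beta$, or reducing $m_\beta$ on a bounded interval, shows that

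$$p_\beta\ge0\ \text{ on }[0,\infty),\qquad p_\beta=0\ \text{ on }\operatorname{supp}m_\beta.\tag{3.2}$$

Both $[m_\beta]$ and $\int_0^\infty g_\beta^2\,dx$ are locally bounded in $\beta$.

### 3.2. *Comparison with the cube*

Fix a Lipschitz function $\eta\ge0$ with compact support in $(0,1)^{d-1}$ and $\int\eta^2=1$. Write $x=(x_1,x')$, and average an optimal measure $\mu$ of level $\beta$ along the face $x_1=0$:

$$\bar\mu(B)=R^{1-d}\int\mathbf 1_B(x_1)\,\eta^2(x'/R)\,\mu(dx).$$

**Lemma 3.1.** *Let $w=h*(\bar\mu-m_\beta)$. For all large $R$,*

$$\int_0^{R/2}w^2\,dx+\int_{[0,R/2]}p_\beta\,d\bar\mu\le\frac CR,\qquad\Big|\int_{-\infty}^0w\,dx\Big|\le\frac C{\sqrt R},$$

*where $C$ depends only on $d$, $\alpha$ and $\eta$.*

**Proof:** Let $\mu'=m_\beta\otimes\lambda$, $u'=k*\mu'$, $g'(x)=g_\beta(x_1)$ and $p'(x)=(k*g')(x)=p_\beta(x_1)$. Put $\nu=\mu-\mu'$ and $\chi(x)=\eta_0(x_1/R)\eta(x'/R)$, where $\eta_0\ge0$ is Lipschitz, equals one on $[-1/2,1/2]$ and vanishes outside $[-3/4,3/4]$.

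Let $N$ be the unit neighbourhood of $\operatorname{supp}\chi\cap\{x_1\ge0\}$. For large $R$ we have $N\cap X=N\cap\{x_1\ge0\}$. Write

$$k*(\chi^2\nu)=\chi^2(u-u')+r,\qquad|r|\le C(\chi R^{-1}+R^{-2}),$$

where all three functions vanish outside $N$. On $N\setminus X$ we have $g=g'=1$. On $X$ the difference $g-g'=e^\beta(e^{-u'}-e^{-u})$ is $u-u'$ times a factor lying between two positive constants. By (2.2) and (3.2),

$$\int\chi^2p'\,d\mu\le-\int\chi^2(p-p')\,d\nu=-\int_X(g-g')\big(\chi^2(u-u')+r\big)\,dx.$$

Since $|N|\le CR^d$, Young's inequality yields

$$\int\chi^2p'\,d\mu+\int_X\chi^2(u-u')^2\,dx\le CR^{d-2}.\tag{3.3}$$

To control $u$ outside the window, use $\int\chi^2p'\,d\mu=\int g'\,k*(\chi^2\nu)\,dx$, which gives

$$\int_{x_1<0}\chi^2(u-u')\,dx=\int\chi^2p'\,d\mu-\int g'r\,dx-\int_X\chi^2g'(u-u')\,dx.$$

Each term on the right is $O(R^{d-3/2})$, by (3.3), the bound on $\int_0^\infty g_\beta^2$ and the Cauchy–Schwarz inequality. Finally,

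$$w(x_1)=R^{1-d}\int\chi^2(u-u')\,dx'+O(1/R),\qquad-1\le x_1\le R/2,$$

and both assertions follow. □

### 3.3. *Amplitudes*

The transform $\hat h(\zeta)$ is a multiple of $\zeta^{-d/2}J_{d/2}(\zeta)$, and all its zeros are real and simple (Watson 1944, Chapter XV). For a zero $\xi$ define

$$a^\xi_t(y)=\int_{-\infty}^th(x-y)e^{i\xi x}\,dx,\qquad A_t^\xi(\nu)=\int a_t^\xi\,d\nu.$$

The function $a_t^\xi$ is continuous, has modulus at most one and vanishes for $|y-t|\ge1$. Thus $A^\xi_t(\nu)$ is a local amplitude of $\nu$ at depth $t$. By Fubini's theorem,

$$A_t^\xi(\nu)-A_s^\xi(\nu)=\int_s^t(h*\nu)(x)\,e^{i\xi x}\,dx.\tag{3.4}$$

Furthermore, $A_t^\xi(\nu(\cdot+s))=e^{-i\xi s}A^\xi_{t+s}(\nu)$. These two identities imply $A_t^\xi(\lambda)=e^{i\xi t}/(i\xi)$.

## 4. Undamped oscillations in the plane

Let $d=2$, so that $h(x)=(2/\pi)\sqrt{1-x^2}$ on $[-1,1]$. In this section $\xi=3.831706\ldots$ is the first positive zero of $J_1$. Put

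$$b=0.95,\qquad\varphi(x)=\cos\xi(x-b),\qquad\psi(x)=\sin\xi(b-x).$$

**Theorem 4.1.** *There exists $\alpha_0$ with the following property. For each $\alpha\ge\alpha_0$ and each interval $I\subset[0,1]$ of positive length there are $c,\ell_0,R_0>0$ such that, if $R\ge R_0$, every optimal measure for unit discs in $[0,R]^2$ satisfies*

$$\frac1{|W|}\int_W\psi(x_1)\,\mu(dx)\ge0.08\,\alpha$$

*for all rectangles $W=[s,t]\times RI$ with $s\ge0$ and $s+\ell_0\le t\le cR$.*

For a uniform measure the left-hand side is $O(1/(t-s))$. The proof has two parts: the wave is created at the boundary, and it is not damped afterwards.

Write $A_t(\nu)=\operatorname{Re}(e^{-i\xi b}A^\xi_t(\nu))$ and $\kappa=-\hat h'(\xi)=2J_2(\xi)/\xi=0.2102\ldots$ Since $h*\varphi=0$,

$$\int\operatorname{Re}\big(e^{-i\xi b}a^\xi_t(y)\big)\,dt=-\int rh(r)\varphi(y+r)\,dr=-\kappa\psi(y).\tag{4.1}$$

### 4.1. *Creation of the wave*

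Call a measure $m$ on $[0,\infty)$ a *covering* if $h*m\ge\mathbf 1_+$. Its *excess* is $\int(h*m-\mathbf 1_+)\,dx$. Let $\sigma$ be the infimum of the excess over all coverings. As $\Phi(v)\le v$ for $v\ge0$,

$$E_\beta(m_\beta)\le\sigma\beta.\tag{4.2}$$

**Lemma 4.2.** *One has $\sigma\le0.601$.*

**Proof:** Take $m=m_0\delta_0+(1+\sin\xi y)\mathbf 1_+(y)\,dy$ with $m_0=\int_0^1\sqrt{1-y^2}\,(1-\sin\xi y)\,dy$. For $x\ge0$,

$$(h*m)(x)=1+m_0h(x)-\int_0^1h(x+y)(1-\sin\xi y)\,dy\ge1,$$

because $h(x+y)\le h(x)\sqrt{1-y^2}$. For $t>1$,

$$\int_{-\infty}^th*m\,dx=\int h(r)\,m([0,t-r])\,dr=m_0+t+1/\xi,$$

so the excess is $m_0+1/\xi$. Bounding the sine below by its Taylor polynomial of degree 11 gives

$$\int_0^1\sqrt{1-y^2}\,\sin\xi y\,dy\ge\sum_{n=0}^5\frac{(-1)^n\xi^{2n+1}}{(2n+1)!!\,(2n+3)!!}>0.4455.$$

To six decimals the absolute values of the terms are $1.277235$, $1.250155$, $0.524421$, $0.122215$, $0.018125$ and $0.001861$. Hence $\sigma\le\pi/4-0.4455+1/\xi<0.601$. □

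The next lemma shows that a covering whose amplitude dies out has excess at least $0.619$. The gap between the two numbers produces the wave.

**Lemma 4.3.** *Let $m$ be a locally finite measure on $[0,\infty)$, $v=h*m-\beta\mathbf 1_+$ and $t\ge b$. Then*

$$A_t(m-\beta\lambda)\le\int_{-\infty}^tv\,dx-0.619\,\beta-1.569\,v(0)+2\int_0^tv^-\,dx.\tag{4.3}$$

**Proof:** We first establish the packing inequality

$$\int_{-\infty}^bh(x-y)(1-\varphi(x))\,dx\ge1.569\,h(y),\qquad y\ge0.\tag{4.4}$$

Only $y\le1$ needs proof. The integral over the whole line is one. With $\tau=y+0.05$, the integral over $(b,\infty)$ is

$$F=\frac2\pi\int_0^\tau\sqrt{r(2-r)}\,\big(1-\cos\xi(\tau-r)\big)\,dr.$$

Use $2-r\le2$ and $1-\cos z\le z^2/2-z^4/24+z^6/720$, and evaluate the beta integrals. This gives

$$F\le\frac{16\sqrt2\,\xi^{3/2}}{105\pi}\,P(\xi\tau)\,\tau^3,\qquad P(z)=\sqrt z\,\Big(1-\frac{4z^2}{99}+\frac{16z^4}{19305}\Big).$$

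The constant factor is below $0.515$. The critical points of $P$ solve a quadratic equation in $z^2$ and are $2.553\ldots$ and $4.53\ldots$ The maximum of $P$ on $[0,1.05\,\xi]$ is attained at the first and equals $1.233\ldots$ Thus $F\le0.64\,\tau^3$.

Put $\Delta=1-\sqrt{1-y^2}$. Since $0.0075y\le0.02y^2+0.00071$,

$$\tau^3\le y^2(y+0.17)+0.001=\Delta\,(y+0.17)\big(1+\sqrt{1-y^2}\big)+0.001.$$

The inequality of means and the Cauchy–Schwarz inequality give

$$(y+0.17)\big(1+\sqrt{1-y^2}\big)\le\tfrac16\big(1.5(y+0.17)+1+\sqrt{1-y^2}\big)^2\le\tfrac16\big(\sqrt{3.25}+1.255\big)^2<1.56.$$

Therefore $F\le0.999\Delta+0.001$, that is, $1-F\ge0.999\,(\pi/2)\,h(y)$. This proves (4.4).

Integrating (4.4) with respect to $m$ yields

$$\int_{-\infty}^t(h*m)(1-\varphi)\,dx\ge1.569\,(\beta+v(0))+\int_b^t(\beta+v)(1-\varphi)\,dx.$$

The left-hand side equals $\int_{-\infty}^tv\,dx+\beta t-A_t(m)$. Since $\int_b^t\varphi\,dx=A_t(\lambda)$ and $0\le1-\varphi\le2$, we obtain (4.3). □

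### 4.2. *Persistence of the wave*

For finite $\beta$ the wave can be switched off slowly at an arbitrarily small cost, so comparing values of $E_\beta$ cannot show that it survives. We use (3.2) instead. It implies that a local squared distance from $m_\beta$ to any non-negative measure with constant coverage $\beta$ is almost convex in the depth. Being bounded, this distance can hardly increase.

**Lemma 4.4.** *For every $\varepsilon>0$ there are $T\ge1$ and $\beta_0$ such that $\big|\int_T^tv_\beta\varphi\,dx\big|\le\varepsilon\beta$ for all $t\ge T$ and $\beta\ge\beta_0$.*

**Proof:** Otherwise there are $\beta_n\to\infty$ and $t_n\ge T_n\to\infty$ such that $V_n=v_{\beta_n}/\beta_n$ satisfies

$$\Big|\int_{T_n}^{t_n}V_n\varphi\,dx\Big|>\varepsilon.\tag{4.5}$$

All constants in this proof are absolute. By (3.1) and (4.2), the measures $\tilde m_n=m_{\beta_n}/\beta_n$ have $[\tilde m_n]\le C$. Along a subsequence they converge vaguely to a measure $m$, and $V_n\to V=h*m-\mathbf 1_+$.

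Let $e_n=V_n$ on $(-\infty,0)$ and $e_n=\Phi(\beta_nV_n)/\beta_n$ on $[0,\infty)$. Then $e_n\ge0$ and $\int e_n\le\sigma$. Moreover, $\liminf e_n\ge V$, and $e_n\to\infty$ where $V<0$. By Fatou's lemma, $m$ is a covering with excess at most $\sigma$, hence exactly $\sigma$. Fatou's lemma on $(-\infty,t]$ now gives

$$\limsup_n\int_t^\infty e_n\,dx\le\int_t^\infty V\,dx.$$

Choose $s_j\to\infty$ such that $m(\cdot+s_j)$ converges vaguely to a measure $z_0$. As $V$ is integrable, $h*z_0=1$. Fix $\ell\ge1$. For $s=s_j$ put

$$z=z_0(\cdot-s),\qquad\nu=\tilde m_n-z,\qquad Y(x)=\int(x-y)h(x-y)\,\nu(dy).$$

Then $h*\nu=V_n$ on $[0,\infty)$. We can fix $s>\ell+2$ so large that, for all large $n$,

$$\int_{s-\ell-1}^\infty e_n\,dx<\frac1\ell,\qquad|Y|<\frac1\ell\ \text{ on }[s-\ell,s+\ell].\tag{4.6}$$

Let $\theta$ be a smooth probability density supported in $[-\ell,\ell]$ with $|\theta'|\le C\ell^{-2}$, and write $\theta_t=\theta(\cdot-t)$. Given $t>s$ and $a\in(0,1)$, take the tent function that rises from zero with slope $1$ on $[s,t]$ and returns to zero with slope $-a$ on $[t,t']$. Let $\chi$ be its convolution with $\theta$. Then

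$$\chi\ge0,\qquad|\chi'|\le1,\qquad\chi''=\theta_s-(1+a)\theta_t+a\theta_{t'}.$$

The function $r=h*(\chi\nu)-\chi V_n$ is bounded by $C$ and has compact support in $[s-\ell-1,\infty)$. On $[0,\infty)$ the function $g_{\beta_n}=\beta_n(V_n-e_n)$ has the sign of $V_n$. Since $z\ge0$, condition (3.2) gives

$$0\ge\int\chi p_{\beta_n}\,d\nu=\int g_{\beta_n}(\chi V_n+r)\,dx\ge\beta_n\int(V_n-e_n)\,r\,dx.$$

By (4.6), $\int V_nr\,dx\le C/\ell$. On the other hand, symmetrisation shows that

$$\int V_nr\,dx=\iiint h(x-y)h(x-y')\Big(\frac{\chi(y)+\chi(y')}2-\chi(x)\Big)\,dx\,\nu(dy)\,\nu(dy').$$

With $\bar y=(y+y')/2$, the expression in brackets equals

$$-\chi'(\bar y)(x-\bar y)-\tfrac12\chi''(x)(x-y)(x-y')+O\Big(\sup_{[x-1,x+1]}|\chi'''|\Big).$$

The first term disappears on integration in $x$, since $h(x-y)h(x-y')$ is symmetric about $\bar y$. Hence $\int V_nr\,dx=-\frac12\int\chi''Y^2dx+O(1/\ell)$. Letting $a\to0$ and using (4.6), we find

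$$\int\theta_tY^2\,dx\le\int\theta_sY^2\,dx+\frac C\ell\le\frac{C'}\ell\qquad\text{for all }t>s.$$

By (4.1), both $-\int\theta_t(x)A_x(\nu)\,dx$ and $\int\theta_tY\varphi\,dx$ equal $\kappa\int\theta_t\psi\,d\nu+O(1/\ell)$. Thus $|\int\theta_t(x)A_x(\nu)\,dx|\le C\ell^{-1/2}$.

Since $|V_n|\le e_n+1/\beta_n$, relations (3.4) and (4.6) show that $A_x(\nu)$ varies by at most $1/\ell+2\ell/\beta_n$ on $[t-\ell,t+\ell]$. For large $n$ we therefore have $|A_t(\nu)|\le C\ell^{-1/2}$ for all $t>s$. The integral in (4.5) equals $A_{t_n}(\nu)-A_{T_n}(\nu)$, which gives a contradiction if $\ell$ is large. □

**Proof of Theorem 4.1:** Take $T$ and $\beta_0$ from Lemma 4.4 with $\varepsilon=10^{-4}$. We have $\Phi(v)\ge v-1$ and $\Phi(v)\ge(v^-)^2/2$, so (4.2) and Lemma 4.2 give

$$\int_{-\infty}^Tv_\beta\,dx\le0.601\beta+T,\qquad\int_0^Tv_\beta^-\,dx\le\sqrt{2\sigma T\beta}.$$

The functions $h*m_\beta/\beta$, $\beta\ge1$, are equicontinuous. The second bound therefore implies $v_\beta^-(0)=o(\beta)$. Hence there is $\beta_1\ge\beta_0$ such that, for $\beta\ge\beta_1$, the right-hand side of (4.3) with $m=m_\beta$ and $t=T$ is at most $-0.0179\beta$. Put $\alpha_0=\beta_1+1$.

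Fix $\alpha\ge\alpha_0$ and $I$. By Lemma 2.1, $\beta\to\alpha$ and $[\mu]$ stays bounded as $R\to\infty$. Choose $\eta$ so that $\eta^2\le2/|I|$ and $\eta^2$ is within $\delta$ of $\mathbf 1_I/|I|$ outside two intervals of length $\delta$. If $\delta=\delta(\alpha,I)$ is small, then for large $R$ and $t-s\ge1$,

$$\Big|\frac1{|W|}\int_W\psi(x_1)\,\mu(dx)-\frac1{t-s}\int_{[s,t]}\psi\,d\bar\mu\Big|\le0.001\alpha.\tag{4.7}$$

Apply Lemma 4.3 to $\bar\mu$, for which $v=v_\beta+w$. By Lemma 3.1 and equicontinuity, $\int_{-\infty}^0w\,dx\to0$ and $w\to0$ uniformly on $[0,T]$. Thus $A_T(\bar\mu-\beta\lambda)\le-0.0178\beta$ for large $R$. For $T\le t\le cR$, relation (3.4) and Lemmas 4.4 and 3.1 give

$$A_t(\bar\mu-\beta\lambda)\le-0.0178\beta+10^{-4}\beta+C\sqrt{t/R}\le-0.0175\alpha,$$

provided $c\le1/2$ is small and $R$ is large.

Integrate this inequality over the depth and use (4.1). Since $0.0175/\kappa>0.083$,

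$$\int_{[s,t]}\psi\,d\bar\mu\ge0.083\,\alpha\,(t-s)-C,\qquad0\le s<t\le cR,$$

with $C$ independent of $s$, $t$ and $R$. Together with (4.7), this proves the theorem for a sufficiently large $\ell_0$. □

## 5. Arbitrary mean coverage and dimension

Without the restrictions of Section 4, it remains true that the optimal density is not close to a constant outside a layer of fixed width.

**Theorem 5.1.** *Let the grains be unit balls, $d\ge2$ and $\alpha,D,\delta>0$. For all sufficiently large $R$, no optimal measure in $[0,R]^d$ satisfies $\mu\ge\delta\lambda$ on $[D,R-D]^d$.*

We need a standard fact from the theory of mean-periodic functions (Schwartz 1947), whose proof is included for completeness.

**Lemma 5.2.** *If $A^\xi_t(\nu)=0$ for all zeros $\xi$ of $\hat h$, then $\nu$ vanishes on $(t-1,t+1)$.*

**Proof:** Take $t=0$. From $(a_0^\xi)'=i\xi a_0^\xi-h$ we get $\hat a_0^\xi(\zeta)=i\hat h(\zeta)/(\zeta-\xi)$. The asymptotics of Bessel functions (Watson 1944, Chapter VII) give $|\hat h(\zeta)|\ge c|\zeta|^{-(d+1)/2}e^{|\operatorname{Im}\zeta|}$ on the circles $|\zeta|=\pi(n+(d+1)/4)$ for large $n$. They also give $|\hat h'(\xi)|\ge c|\xi|^{-(d+1)/2}$ at the zeros.

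For a smooth $q$ with compact support in $(-1,1)$, the ratio $\hat q/\hat h$ therefore tends to zero on these circles. The residue theorem yields

$$q=-i\sum_\xi\frac{\hat q(\xi)}{\hat h'(\xi)}\,a_0^\xi.$$

The series converges uniformly, so $\int q\,d\nu=0$. □

**Proof of Theorem 5.1:** Suppose that the lower bound holds along a sequence $R\to\infty$. Along a subsequence, $\bar\mu$ converges vaguely to a measure $m$ with $[m]<\infty$ and $m\ge\delta\lambda$ on $(D,\infty)$. Put $g=1-e^{\alpha-h*m}\mathbf 1_+$ and $p=h*g$. By Lemmas 2.1 and 3.1, these are the locally uniform limits of $g_\beta$ and $p_\beta$. Hence

$$g\in L^2(0,\infty),\qquad p\ge0\ \text{ on }[0,\infty),\qquad\int p\,dm=0.$$

In particular $p=0$ on $[D,\infty)$. Let $t\ge0$ be the smallest number such that $p=0$ on $[t,\infty)$.

By (3.4), each $A^\xi_s(g\lambda)$ is constant for $s\ge t$. It tends to zero as $s\to\infty$, so it vanishes. Lemma 5.2 gives $g=0$ on $(t-1,\infty)$. Since $g=1$ on the negative half-line, $t\ge1$. Minimality of $t$ now provides an interval in $(t-1,t)$ on which $p>0$. This interval carries no mass of $m$.

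We also have $h*m=\alpha$ on $(t-1,\infty)$, so each $A_s^\xi(m-\alpha\lambda)$ is constant for $s\ge t$. By Dirichlet's approximation theorem there are $s_n\to\infty$ with $e^{i\xi s_n}\to1$ for every zero $\xi$. Let $z$ be a vague limit point of $m(\cdot+s_n)$. Then $z\ge\delta\lambda$, and $A^\xi_t(z)=A^\xi_t(m)$ for all $\xi$. By Lemma 5.2, $m=z\ge\delta\lambda$ on $(t-1,t+1)$, a contradiction. □

## 6. Exponentially distributed radii

If $\varrho$ is exponential with mean one, then $\hat k(\zeta)=(1+|\zeta|^2)^{-(d+1)/2}$. More generally, assume that $\hat k$ is smooth and positive and that, for some $s\ge1$ and all multi-indices $\gamma$,

$$1/\hat k(\zeta)\ge c(1+|\zeta|)^s,\qquad|\partial^\gamma(1/\hat k)(\zeta)|\le C_\gamma(1+|\zeta|)^{s-|\gamma|}.\tag{6.1}$$

Let $D(x)$ be the distance from $x$ to the complement of $X$.

**Theorem 6.1.** *Assume* (6.1), *and let $\mu$ be optimal in a compact set $X\subset\mathbb R^d$ with level $\beta\in[1/B,B]$. There is $D_0=D_0(k,B)$ such that $\mu$ has a density on $\{x:D(x)>D_0\}$, and there, for every $N$,*

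$$\Big|\frac{d\mu}{d\lambda}(x)-\beta\Big|\le C(k,B,N)\,D(x)^{-N}.$$

*For exponential radii and odd $d$, the density on this set equals $\beta$.*

By Lemma 2.1, the theorem applies to large cubes for every $\alpha>0$. Its proof is a non-local version of the energy method for compact supports (see Bernis 1984), combined with De Giorgi's iteration.

**Proof:** Let $L$ be the Fourier multiplier $1/\hat k$. Put $\nu=\mu-\beta\lambda$ and $v=u-\beta$, so that $\nu=Lv$ and $g=Lp$. Place the origin at a point of large depth $D$, and fix an integer $M>2d$. Constants may depend on $k$, $B$ and $M$.

We use the standard kernel estimates for a symbol of order $r$, that is, a function satisfying the second bound in (6.1) with $r$ in place of $s$ (Stein 1993, Chapter VI, Section 4). Its kernel is smooth off the origin. Each derivative of the kernel is bounded by a power of $1/|x|$ near the origin and decreases rapidly at infinity. If $r<0$, the kernel is an integrable function.

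*Step 1. The function $g$ is small.* Let $\ell=\sqrt D$ and $\omega(x)=(1+|x|^2/\ell^2)^{-M/2}$. Then $|\partial^\gamma\omega|\le C\ell^{-|\gamma|}\omega$ and $\omega(x-y)\le C\omega(x)(1+|y|)^M$.

For $\gamma\ne0$, the ratio $\partial^\gamma\hat k/\hat k$ is a symbol of negative order. Hence $(-x)^\gamma k=k_\gamma*k$, where $k_\gamma$ is integrable with all moments finite. Convolution with $k_\gamma$ is thus bounded on $L^2(\omega)$, uniformly in $\ell$. By Taylor's formula,

$$k*(\omega\nu)=\omega v+\sum_{0<|\gamma|<M}\frac{\partial^\gamma\omega}{\gamma!}\,(k_\gamma*v)+O(\ell^{-M}\omega).$$

Condition (2.2) gives

$$\int g\,k*(\omega\nu)\,dx=-\beta\int\omega p\,dx\le C\int_{X^c}\omega\,dx\le C\ell^{2d-M}.$$

The functions $g$ and $v$ are bounded, and on $X$ they satisfy $gv\ge cv^2$ and $|g|\le C|v|$. It follows that $\int\omega v^2\le C\ell^{-1}\int\omega v^2+C\ell^{2d-M}$. Put

$$\|q\|_*^2=\int q^2(1+|x|)^{-M}dx,\qquad\varepsilon=D^{d/2-M/4}.$$

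For large $D$ we obtain $\|g\|_*+\|p\|_*\le C\varepsilon$.

*Step 2. Localisation.* Fix an integer $j_0>s+d$. Let $U'\subset U\subset B_3(0)$ be concentric balls whose radii differ by $\delta\le1$. Splitting $q$ with a cut-off function and using the kernel estimates gives

$$\|Lq\|_{C^j(U')}\le C_j\delta^{-C_j}\big(\|q\|_{C^{j+j_0}(U)}+\|q\|_*\big).\tag{6.2}$$

On $X$ we have $v=G(g)$, where $G(y)=-\log(1-y)$, and $g$ takes values in a fixed compact subinterval of $(-\infty,1)$ containing zero. Redefine $G$ outside this interval so that $G'$ lies between two positive constants and all higher derivatives are bounded. Then $v-G(g)$ is bounded and vanishes on $X$. By (6.2),

$$\nu=LG(g)+e,\qquad|e|\le C\varepsilon\ \text{ on }B_2(0).\tag{6.3}$$

Let $U_n$ be the open ball of radius $1+2^{-n}$ about the origin. Take smooth functions $0\le\chi_n\le1$, supported in $U_n$ and equal to one on $U_{n+1}$, with derivatives of order $j$ bounded by $C_j2^{jn}$. Put

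$$p_n=\chi_np\ge0,\qquad g_n=L(p-p_n),\qquad Q_n=\|p_n\|_{H^s}^2+\int p_n\,dx.$$

Writing $p=k*(g\mathbf 1_{B_3(0)})+k*(g\mathbf 1_{B_3(0)^c})$ shows that every $Q_n$ is finite and that $Q_0,\dots,Q_3\le C\varepsilon$. Below, $K$ denotes a sufficiently large constant.

The function $p-p_0$ vanishes on $U_1$, and $p_i-p_{i+1}=(1-\chi_{i+1})p_i$ vanishes on $U_{i+2}$. By (6.2),

$$\|g_0\|_{C^{j_0}(U_2)}+\|g_0\|_*\le C\varepsilon,$$

$$\|g_{i+1}-g_i\|_{C^{j_0}(U_{i+3})}+\|g_{i+1}-g_i\|_*\le K^{i+1}Q_i^{1/2}.$$

As long as the sum of the right-hand sides over $i<n$ is at most one, the same bounds hold, up to a constant, for $G(g_0)$ and $G(g_{i+1})-G(g_i)$. Apply (6.2) to each of these functions and enlarge $K$ to get

$$|LG(g_n)|\le C\varepsilon+\sum_{i<n}K^{i+1}Q_i^{1/2}\quad\text{on }U_{n+3}.\tag{6.4}$$

*Step 3. The function $p$ vanishes.* Suppose that $\varepsilon$ and the sum in (6.4) are so small that $|e|+|LG(g_n)|\le\beta/2$ on $U_{n+3}$. Put $\chi=\chi_{n+3}$ and $q=\chi p=\chi p_n$. The function $\chi^2p$ is continuous, has compact support and belongs to $H^s$, so by mollification it is an admissible test function in (6.3). Since $p=0$ on $\operatorname{supp}\mu$,

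$$\int\big(G(g)-G(g_n)\big)L(\chi q)\,dx=-\int\big(\beta+e+LG(g_n)\big)\chi^2p\,dx\le-\frac\beta2\int\chi^2p\,dx.$$

Here $G(g)-G(g_n)=\vartheta Lp_n$, where $\vartheta$ lies between two positive constants. The left-hand side equals

$$\int\vartheta(Lq)^2dx-\int\vartheta\,(Lq)\,[L,\chi]p_n\,dx+\int\vartheta\,(Lp_n)\,[L,\chi]q\,dx.$$

The commutator $[L,\chi]$ maps $H^{s-1}$ to $L^2$ with norm at most $K^{n+1}$, because

$$|1/\hat k(\zeta)-1/\hat k(\zeta')|\le C(1+|\zeta'|)^{s-1}(1+|\zeta-\zeta'|)^s.$$

Also, $p_{n+4}=\chi_{n+4}q\le\chi^2p$. Interpolating $H^{s-1}$ between $H^s$ and $H^{-d}\supset L^1$, with $\tau=1/(s+d)$, we arrive at

$$Q_{n+4}\le K^{n+1}\|p_n\|_{H^s}^{2-\tau}\|p_n\|_{L^1}^\tau\le K^{n+1}Q_n^{1+\tau/2}.\tag{6.5}$$

Take $\Lambda\ge\max(4K^2,K^{2/\tau})$, and choose $C_0$ so that $Q_i\le C_0\varepsilon\Lambda^{-i}$ for $i\le3$. If this bound holds for $i\le n+3$, the sum in (6.4) is at most $2K(C_0\varepsilon)^{1/2}$. For small $\varepsilon$, inequality (6.5) therefore applies and gives the bound for $i=n+4$. Thus $Q_n\to0$, and $p=0$ on $B_1(0)$.

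Now apply (6.2) first to $p$ and then to $G(g)$. By (6.3), $\nu$ has a density bounded by $C\varepsilon$ on $B_{1/4}(0)$. Any one value of $M$ fixes $D_0$, and larger values give the estimate for every $N$.

For exponential radii and odd $d$, the operator $L$ is differential. On the open set $\{D(x)>D_0\}$, the equality $p=0$ then implies in turn $g=0$, $v=0$ and $\nu=0$. □

## 7. The numerical examples revisited

In our units the two computations of Molchanov and Zuyev (2002, Figure 4) have $R=5$, with $\alpha\approx1.26$ for the fixed radius and $\alpha\approx2.51$ for exponential radii. Let the square grow with $\alpha$ unchanged. By Theorem 6.1, the peaks for exponential radii, although the more pronounced in that figure, are confined to the boundary. By Theorem 5.1, for the fixed radius the intensity comes arbitrarily close to zero beyond any prescribed depth.

Theorem 5.1 concerns pointwise bounds on the density. It does not exclude oscillations that become finer with depth and average out. Theorem 4.1 does exclude this and identifies a surviving period, $2\pi/\xi\approx1.64$ radii, but only for $d=2$ and $\alpha\ge\alpha_0$. The threshold $\alpha_0$ comes from a compactness argument and is not explicit. Whether the wave survives for every $\alpha>0$, or in dimensions $d\ge3$, is left open.
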